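\documentclass[12pt,reqno]{amsart}
\usepackage{amsfonts,amssymb,amsmath,fullpage}

\title[Balanced Truncations of High Kronecker Powers]{Local Spectrum of Balanced Truncations of High Kronecker Powers of a Haar Unitary Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Ub}{\mathbb U}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pt}{\mathsf T_1}

\begin{document}

\begin{abstract}
We study the eigenvalues of
\[
\Pi_1U^{\otimes k}\Pi_2U^{\otimes k*}\Pi_1,
\]
where $U$ is an $n\times n$ Haar unitary matrix and $\Pi_1,\Pi_2$ are deterministic projections with ranks and coranks of order $n^k$. Farrell and Nadakuditi stated a local MANOVA law for this matrix for $k\le c_0\log n$, on scales above $n^{-1/4}$. That law fails without a hypothesis on the projections. We assume that each projection is block diagonal over an orthonormal basis of the last $k-1$ factors, with blocks of equal rank. This includes the coordinate projections that are balanced in the first index. We then prove the local law for all $k=o(n^2)$, edges included, down to the scale $k^{1/4}n^{-1/2}$ up to a logarithm. The range of $k$ is optimal for the block diagonal class. For general projections we bound the error in terms of partial traces and partial transposes.
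\end{abstract}
\maketitle

\section{Introduction}

How much randomness does it take to put two subspaces in generic position? The relative position of two subspaces is described by their principal angles, and hence by the spectrum of a product of the two projections. If one subspace is rotated by a Haar distributed unitary matrix, Voiculescu's theorem \cite{Voi91,VDN92} shows that in high dimension this spectrum depends only on the two ranks.

To be precise, let $U$ have Haar distribution on the unitary group $\Ub(n)$, and let $\Pi_1,\Pi_2$ be orthogonal projections on $\C^n$ of ranks $pn$ and $qn$. As $n\to\infty$, the eigenvalue distribution of
\begin{equation}\label{eq:jacobi}
\Pi_1U\Pi_2U^*\Pi_1
\end{equation}
converges to Wachter's MANOVA law \cite{Wac80}. This law has mass $1-\min(p,q)$ at $0$, mass $\max(p+q-1,0)$ at $1$, and on $[\lambda_-,\lambda_+]$ the density
\[
f_M(x):=\frac{\sqrt{(\lambda_+-x)(x-\lambda_-)}}{2\pi x(1-x)},\qquad
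\lambda_\pm:=p+q-2pq\pm2\sqrt{pq(1-p)(1-q)}.
\]
We write $F_M$ for its distribution function. The matrix \eqref{eq:jacobi} belongs to the Jacobi ensemble, and its local statistics are known in detail \cite{Col05}.

Farrell and Nadakuditi \cite{FN15} replaced $U$ by its Kronecker power, which rotates a space of dimension $n^k$ using only $n^2$ random parameters. They considered
\begin{equation}\label{eq:model}
\Pi_1U^{\otimes k}\Pi_2U^{\otimes k*}\Pi_1
\end{equation}
for projections of ranks $pn^k$ and $qn^k$, with $k\le c_0\log n$ and $c_0<\frac12$. Their Theorem~2.1 asserts that, for arbitrary projections, the MANOVA law holds in the bulk on the scale $n^{-\beta}$, up to logarithms, with error $n^{-\alpha}$, where
\begin{equation}\label{eq:old}
\alpha+2\beta=\tfrac12-c_0 .
\end{equation}

In this generality the assertion is false. For $k=2$, $\Pi_1=P_0\otimes I$ and $\Pi_2=I\otimes Q_0$, the matrix \eqref{eq:model} is the projection $P_0\otimes UQ_0U^*$. (The proof of \cite[Lemma~4.2]{FN15} treats certain quadratic forms in the columns of $U^{\otimes k}$ as identically distributed, and in this example they are not.) An improvement must therefore begin with a hypothesis on the projections.

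Several related models have been studied since. For a fixed number of tensor factors, global limits are obtained in \cite{CGM19,NP25}. Parraud \cite{Par20} gives quantitative estimates for $U\otimes I_D$ together with arbitrary deterministic matrices, and Collins and Yuan \cite{CY26} do so for Ginibre matrices; these errors are small when $D$ is much less than $n$. Growing tensor powers appear in the work on strong convergence \cite{BC20,MS24,CGV24}, which reaches representations of dimension about $\exp(n^{1/3})$ but involves no deterministic matrices on the representation space. Kunisky \cite{Kun23} proves the global MANOVA law when one projection selects coordinates independently at random and the other is incoherent. Apart from \cite{FN15}, we know of no local law for \eqref{eq:model} with deterministic projections and growing $k$.

Our main result applies to truncations, that is, to submatrices of $U^{\otimes k}$. Call a set $S\subset\{1,\dots,n\}^k$ balanced if it meets all lines parallel to the first axis in the same number of points. Let the row and column sets be balanced, with densities bounded away from $0$ and $1$. We show that the MANOVA law then holds whenever $k=o(n^2)$. If $k\le n^\theta$ with $\theta<2$, the local law holds on the whole spectrum, and up to logarithms \eqref{eq:old} becomes
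\[
\alpha+2\beta=1-\tfrac\theta2
\]
for the Stieltjes transform. For logarithmic $k$ the smallest scale thus drops from $n^{-1/4}$ to $n^{-1/2}$. The theorem covers a class of block diagonal projections larger than the coordinate projections, and for that class the condition $k=o(n^2)$ cannot be relaxed. A second theorem gives an error bound for arbitrary projections in terms of their partial traces and partial transposes.

The next section contains the statements, some remarks and a summary of the method.

\section{Main result}

We allow an additional deterministic factor, so as to include the model $U\otimes V$ of \cite[Theorem~2.2]{FN15}. Fix $V\in\Ub(d)$ and set
\begin{equation}\label{eq:H}
\cU:=U^{\otimes k}\otimes V,\qquad H:=\Pi_1\cU\Pi_2\cU^*\Pi_1,\qquad N:=n^kd,
\end{equation}
where $\Pi_1,\Pi_2$ are orthogonal projections of ranks $pN$ and $qN$. We assume throughout that $p,q\in[\tau,1-\tau]$ for some $\tau>0$. The letter $C$ denotes constants that depend only on $\tau$, and $\tr$ is the \emph{normalized} trace in every dimension.

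Let $F$ be the empirical distribution function of the eigenvalues of $H$, and let $\cN(I)$ be the number of eigenvalues in an interval $I$. The Stieltjes transforms of $F$ and $F_M$ are $m(z):=\tr(H-z)^{-1}$ and (see \cite{CC04,FN15})
\begin{equation}\label{eq:mM}
m_M(z)=\frac{z+p+q-2+\sqrt{(z-\lambda_-)(z-\lambda_+)}}{2z(1-z)},
\end{equation}
where the square root is asymptotic to $z$ at infinity.

We separate the first factor by writing $\C^N=\C^n\otimes\C^D$. Let $e_{ab}$ be the matrix units on $\C^n$. The partial trace and the partial transpose of $X=\sum_{a,b}e_{ab}\otimes X_{ab}$ are
\[
\tr_1X:=\frac1n\sum_aX_{aa},\qquad X^{\pt}:=\sum_{a,b}e_{ba}\otimes X_{ab}.
\]
We call a projection $\Pi$ \emph{controlled} if
\[
\Pi=\sum_\xi P_\xi\otimes\xi\xi^*,
\]
where $\xi$ runs through some orthonormal basis of $\C^D$ and the $P_\xi$ are projections on $\C^n$. The basis may depend on $\Pi$. We call $\Pi$ \emph{balanced} if $\tr_1\Pi$ is a scalar. Every coordinate projection is controlled, and a controlled projection is balanced exactly when all the $P_\xi$ have the same rank.

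\begin{theorem}\label{thm:main}
Let $1\le k\le n^2$, and let $\Pi_1,\Pi_2$ be controlled. For $t\ge1$ set
\[
\eps:=\frac{\sqrt k}{n}\Big(t+\log\frac{n^2}{k}\Big),\qquad
\delta:=\tr|\tr_1\Pi_1-p|+\tr|\tr_1\Pi_2-q| .
\]
With probability at least $1-e^{-t^2}$, both of the following hold. For all $E\in[0,1]$ and $\sqrt\eps\le\eta\le1$,
\begin{equation}\label{eq:main1}
|m(E+i\eta)-m_M(E+i\eta)|\le C\Big(\frac{\eps}{\eta^2}+\frac\delta\eta\Big),
\end{equation}
and for all intervals $I$,
\begin{equation}\label{eq:main2}
\Big|\frac{\cN(I)}{N}-\int_IdF_M\Big|\le C\big(\sqrt\eps+\delta\big).
\end{equation}
\end{theorem}

In particular, $F$ converges to $F_M$ in probability when $k=o(n^2)$ and $\delta\to0$. For balanced projections $\delta=0$. The second theorem drops the assumption that the projections are controlled, at the price of a larger error.

\begin{theorem}\label{thm:general}
Let $1\le k\le n^2$, let $\Pi_1,\Pi_2$ be arbitrary, and set
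\[
\Gamma:=1+\max_i\|\Pi_i^{\pt}\|,\qquad
\delta_\infty:=\|\tr_1\Pi_1-p\|+\|\tr_1\Pi_2-q\| .
\]
For $t\ge1$, the conclusion of Theorem~\ref{thm:main} holds with $\delta$ replaced by $0$ and with
\[
\eps:=\frac{\sqrt k}{n}\Big(t+\log\frac{n^2}{k}\Big)+\frac{k\Gamma}{n}+\delta_\infty .
\]
\end{theorem}

The third theorem shows that the range $k=o(n^2)$ in Theorem~\ref{thm:main} is the largest possible.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $c>0$ with the following property. Let $n\ge14$ be even, $k\ge2$ and $d=1$. Then there is a balanced controlled projection $\Pi$ of rank $N/2$ such that, for $\Pi_1=\Pi_2=\Pi$,
\[
\E\sup_x|F(x)-F_M(x)|\ge c\min\Big(1,\frac{k}{n^2}\Big).
\]
\end{theorem}

\subsection{Remarks}

The condition $\delta\to0$ cannot be dropped. Let $\Pi_2=Q_0\otimes I$ and let $\Pi_1$ be controlled. Then $H$ is the direct sum of the matrices $P_\xi UQ_0U^*P_\xi$. The expected second moment of \eqref{eq:jacobi} is $pq^2+p^2q(1-q)+O(n^{-2})$, so $\E\tr H^2$ exceeds the second moment of $F_M$ by at least $q(1-q)\delta^2-O(n^{-2})$. On the other hand, most truncations are nearly balanced: for uniformly random row and column sets of given sizes, $\E\delta\le n^{-1/2}\le\sqrt\eps$.

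Balance alone is not enough either. For $k=2$, the projection onto the symmetric tensors is balanced and commutes with $U\otimes U$. It has $\Gamma=(n+3)/2$, while Theorem~\ref{thm:general} gives the MANOVA law for balanced projections and $k=2$ as soon as $\Gamma=o(n)$.

Farrell and Nadakuditi ask about truncations of $U_1\otimes\dots\otimes U_r$, with independent Haar factors of possibly different sizes. Conditioning on $V=U_2\otimes\dots\otimes U_r$ and taking $k=1$, we see that Theorem~\ref{thm:main} applies to controlled projections with $\eps=(t+2\log n)/n$, where $n$ is the size of $U_1$. No restriction on $r$ is needed.

Some questions remain open. If $\Pi_i=P_i\otimes I$, all multiplicities are divisible by $N/n$, so there is no local law below the scale $1/n$. We do not know the optimal scale between $1/n$ and $k^{1/4}n^{-1/2}$. The construction for Theorem~\ref{thm:sharp} does not use the coordinate basis, so coordinate projections may tolerate larger $k$. Finally, our bounds say nothing when $n$ is fixed and $k\to\infty$.

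\subsection{Outline of the Approach}

We regard $P=\Pi_1$ and $Q=\cU\Pi_2\cU^*$ as multiplication operators on a Hilbert space of matrix valued functions of $U$. In Section~\ref{sec:compression} we construct a projection $K$ on this space such that, approximately, $P-p$ sends the range of $K$ into its complement and $Q-q$ sends the complement back. The error is governed by the longest row or column of the Young diagrams that occur, rather than by their number of boxes. Most diagrams in $U^{\otimes k}$ have rows and columns of length $O(\sqrt k)$, which explains the range $k=o(n^2)$. Section~\ref{sec:expected} deduces an estimate for $\E m(z)$, directly at small $\eta$. Section~\ref{sec:proofs} adds concentration of measure and completes the proofs.

Several ingredients are borrowed. The exchange of two subspaces is the classical ping-pong argument, in the form it takes in a free product of Hilbert spaces \cite{VDN92}. Keeping the random unitary as the variable of an $L^2$ space, and following the Young diagrams as it is applied, is the point of view of compressed oracles \cite{Zha19,MH25}; see \cite{FLMNW26}, which also presents the version of Grinko and Yoshida. The operator in Lemma~\ref{lem:casimir} was used in free probability by Biane \cite{Bia95}. The product $(P-p)(Q-q)$ is central to \cite{Kun23}.

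\section{The Compression Result}\label{sec:compression}

Conjugating $\Pi_2$ by $I\otimes V$ preserves the hypotheses and the parameters of Theorems~\ref{thm:main} and~\ref{thm:general}. We therefore assume from now on that $V=I$.

The facts on representations that we use can be found in \cite{Ful97,GW09}. For a finite dimensional unitary representation $\varrho$ of $\Ub(r)$, let $d\varrho$ be its differential, extended complex linearly to all $r\times r$ matrices. Set
\[
J_\varrho:=\sum_{a,b=1}^re_{ab}\otimes d\varrho(e_{ba}).
\]
This operator is self-adjoint. It does not depend on the choice of orthonormal basis of $\C^r$, because the tensor $\sum e_{ab}\otimes e_{ba}$ does not.

\begin{lemma}\label{lem:casimir}
Every eigenvalue of $J_\varrho$ has the form $\gamma_i+1-i$. Here $\gamma=(\gamma_1\ge\dots\ge\gamma_r)$ is the highest weight of an irreducible constituent of $\varrho$, and either $i=1$ or $\gamma_{i-1}>\gamma_i$.
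\end{lemma}

\begin{proof}
This is a standard computation. We may assume that $\varrho$ is irreducible. The Casimir element $\sum d\varrho(e_{ab})d\varrho(e_{ba})$ is then the scalar $\chi(\gamma)=\sum_i\gamma_i(\gamma_i+r+1-2i)$. By Pieri's rule, the constituents of $\C^r\otimes\varrho$ have highest weights $\gamma+e_i$, with $i$ as in the statement. On such a constituent, $2J_\varrho=\chi(\gamma+e_i)-\chi(\gamma)-r=2(\gamma_i+1-i)$.
\end{proof}

A polynomial representation of $\Ub(n)$ is a direct sum of irreducible representations $W_\lambda$ indexed by Young diagrams. We say that it has \emph{width} at most $\ell$ if all these diagrams fit in an $\ell\times\ell$ square. By the Littlewood--Richardson rule, width is subadditive under tensor products.

In this section and the next, $\pi$ is a unitary polynomial representation on $\C^D$ of width at most $\ell-1$, and
\[
\rho(U):=U\otimes\pi(U).
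\]
Let $\cP_j$ be the space of polynomials of degree at most $j$ in the entries of $\rho$ and $\bar\rho$. Let $\cH_j$ be the space of $N\times N$ matrices with entries in $\cP_j$, with the inner product $\langle X,Y\rangle:=\E\tr X^*Y$, and let $\cH$ be the completion of $\bigcup_j\cH_j$. Matrices act on $\cH$ by left multiplication. Thus constant matrices preserve each $\cH_j$, while $\rho$ and $\rho^*$ are unitary operators that map $\cH_j$ into $\cH_{j+1}$.

We work in one of two settings.
\begin{itemize}
\item[(A)] The projections $\Pi_1,\Pi_2$ are controlled and balanced, and $\eps_0:=\ell/n$.
\item[(B)] The projections are arbitrary, $\rho(U)=U^{\otimes k}\otimes I_d$, $\ell=k$, and $\eps_0:=k\Gamma/n+\delta_\infty$.
\end{itemize}

\begin{lemma}\label{lem:compression}
In either setting there are orthogonal projections $K,K'$ on $\cH$ that preserve every $\cH_j$ and have the following properties. We have $K=0$ on $\cH_0$, and for every $j\ge0$ the restrictions to $\cH_j$ of
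\[
K(\Pi_1-p)K,\qquad K'(\Pi_2-q)K',\qquad K+\rho K'\rho^*-I
\]
have norm at most $4(j+1)\eps_0$.
\end{lemma}

\begin{proof}
The group $\Ub(n)$ acts unitarily on $\cP_j$ by $(\Lambda(g)f)(U)=f(g^{-1}U)$ and by $(\Lambda'(g)f)(U)=f(Ug)$. On $\bigcup_j\cH_j$ define
\[
\Omega:=-\sum_{a,b}(e_{ab}\otimes I_D)\,d\Lambda(e_{ba}),\qquad
\Omega':=-\sum_{a,b}(e_{ab}\otimes I_D)\,d\Lambda'(e_{ba}),
\]
where the derivatives act entrywise. On $\cH_j$ these operators are direct sums of copies of $-J_\Lambda$ and $-J_{\Lambda'}$. Let $K$ and $K'$ be their spectral projections for the interval $(n/2,\infty)$, extended to $\cH$ by continuity. Since $\Omega$ annihilates constants, $K=0$ on $\cH_0$.

\emph{Step 1: $\Omega/n$ is close to $K$.}
Every irreducible constituent of $\cP_j$, for either action, occurs in some $\rho^{\otimes r}\otimes\bar\rho^{\otimes r'}$ with $r+r'\le j$. Hence it occurs in some $W_\lambda\otimes W_{\lambda'}^*$, where $\lambda$ and $\lambda'$ fit in a square of side $j\ell$. Its highest weight $\gamma$ is the highest weight of either factor plus a weight of the other. The weights of $W_\lambda$ have nonnegative entries and those of $W_{\lambda'}^*$ have nonpositive entries, so $-\lambda'_{n+1-i}\le\gamma_i\le\lambda_i$. Therefore
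\begin{equation}\label{eq:weights}
|\gamma_i|\le j\ell\ \text{ for all }i,\qquad \gamma_i=0\ \text{ for }j\ell<i\le n-j\ell .
\end{equation}
An index $i$ allowed by Lemma~\ref{lem:casimir} thus satisfies $i-1\le j\ell$ or $i-1\ge n-j\ell$. So each eigenvalue $i-1-\gamma_i$ of $\Omega$ or $\Omega'$ lies within $2j\ell$ of $0$ or of $n$. This gives
\begin{equation}\label{eq:round}
\|\Omega-nK\|\le2j\ell,\qquad\|\Omega'-nK'\|\le2j\ell\qquad\text{on }\cH_j .
\end{equation}

\emph{Step 2: the two projections are almost complementary.}
For every $n\times n$ matrix $X$ we have
\[
-d\Lambda(X)\rho=\big(X\otimes I+I\otimes d\pi(X)\big)\rho,\qquad
-(d\Lambda(X)f)(U)=(d\Lambda'(U^*XU)f)(U).
\]
Moreover $(e_{ab}\otimes I)\rho=\rho\,(U^*e_{ab}U\otimes I)$ and $\sum U^*e_{ab}U\otimes U^*e_{ba}U=\sum e_{ab}\otimes e_{ba}$. The product rule now gives $\Omega(\rho f)=(n+J_\pi)\rho f-\rho\,\Omega'f$, that is,
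\[
\Omega+\rho\,\Omega'\rho^*=n+J_\pi .
\]
By Lemma~\ref{lem:casimir}, $\|J_\pi\|\le\ell$. Applying \eqref{eq:round} on $\cH_j$ and on $\cH_{j+1}$, we find that $K+\rho K'\rho^*-I$ has norm at most $(4j+3)\ell/n$ on $\cH_j$.

\emph{Step 3: compressions of $\Omega$.}
Let $\Pi$ be $\Pi_1$ or $I-\Pi_1$. We claim that, on $\cH_j$,
\begin{equation}\label{eq:upper}
\Pi\Omega\Pi\le
\begin{cases}
n\tr\Pi+j\ell&\text{in setting (A)},\\
n(\tr\Pi+\delta_\infty)+jk\Gamma&\text{in setting (B)}.
\end{cases}
\end{equation}

In setting (A), $\Pi=\sum P_\xi\otimes\xi\xi^*$, and each $P_\xi$ has rank $r=n\tr\Pi$. Since $I\otimes\xi\xi^*$ commutes with $\Omega$, it suffices to bound the compression of $\Omega$ by one $P_\xi\otimes I$. Choose a basis of $\C^n$ whose first $r$ vectors span the range of $P_\xi$. The compression is then a direct sum of copies of $-J_\varrho$, where $\varrho$ is the restriction of $\Lambda$ to $\Ub(r)$. Every weight of an irreducible representation lies in the convex hull of the permutations of its highest weight. By \eqref{eq:weights}, all weights of $\Lambda$, and hence all weights of $\varrho$, have entries in $[-j\ell,j\ell]$. Lemma~\ref{lem:casimir} gives $-J_\varrho\le r+j\ell$.

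In setting (B), every constituent of $\cP_j$ occurs in some $W=(\C^n)^{\otimes r}\otimes(\overline{\C^n})^{\otimes r'}$ with $r+r'\le jk$. It is therefore enough to work on $\C^n\otimes\C^D\otimes W$, where
\[
\Omega=-\sum_{i=1}^r\Phi_i+\sum_{i=1}^{r'}R_iR_i^* .
\]
Here $\Phi_i$ exchanges the leading factor $\C^n$ with the $i$th factor $\C^n$ of $W$. The map $R_i$ inserts the vector $\sum_ae_a\otimes e_a$ into the leading factor and the $i$th factor $\overline{\C^n}$ of $W$. The first sum has norm at most $r$. The norm of $\sum_i\Pi R_iR_i^*\Pi$ equals that of the block matrix $[R_i^*\Pi R_{i'}]_{i,i'}$. Its diagonal blocks are $n\tr_1\Pi\otimes I$. For $i\ne i'$, the block sends $e_a$ in position $i$ to $\sum_be_b\otimes\Pi_{ab}$, with $e_b$ in position $i'$. Its norm is therefore $\|\Pi^{\pt}\|\le\Gamma$. Thus $\Pi\Omega\Pi\le r+n\|\tr_1\Pi\|+r'\Gamma$, and \eqref{eq:upper} follows.

\emph{Step 4: compressions by $K$.}
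In either setting, \eqref{eq:round} and \eqref{eq:upper} give
\[
\|K\Pi K\|=\|\Pi K\Pi\|\le\tr\Pi+3(j+1)\eps_0\qquad\text{on }\cH_j .
\]
For $\Pi=\Pi_1$ this yields $K(\Pi_1-p)K\le3(j+1)\eps_0$. For $\Pi=I-\Pi_1$ it yields $K(\Pi_1-p)K\ge-3(j+1)\eps_0$. Steps 3 and 4 apply without change to $\Omega'$, $K'$ and $\Pi_2$.
\end{proof}

\section{The Expected Spectrum}\label{sec:expected}

In this section we assume that
\begin{equation}\label{eq:order}
p\le q\qquad\text{and}\qquad p+q\le1 ;
\end{equation}
the general case will follow by symmetry. The MANOVA law then consists of an atom $1-p$ at $0$ and the measure $\nu_M:=f_M(x)\,dx$, which has mass $p$.

To treat the bulk and the edges together we pass to the unit disc. For $x\in[0,1]$ and $0<|\zeta|<1$, write
\[
x=\frac{1+\cos\varphi}{2},\qquad z=\frac{(1+\zeta)^2}{4\zeta},\qquad
h:=1-|\zeta|,\qquad \omega:=|z(1-z)|^{1/2}=\frac{|1-\zeta^2|}{4|\zeta|}.
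\]
The map $\zeta\mapsto z$ is a bijection onto $\C\setminus[0,1]$. To a measure $\nu$ on $[0,1]$ of mass $p$, with Stieltjes transform $g$, we associate
\begin{equation}\label{eq:G}
G(\zeta):=-\frac{1-\zeta^2}{4\zeta}\,g(z)
=\frac12\int\sum_\pm\frac{1+\zeta e^{\pm i\varphi}}{1-\zeta e^{\pm i\varphi}}\,d\nu
=p+2\sum_{j\ge1}c_j\zeta^j,
\end{equation}
where $c_j:=\int\cos(j\varphi)\,d\nu$. We have $4\zeta(z-x)=\prod_\pm(1-\zeta e^{\pm i\varphi})$ and
\[
8|\zeta|\big(|z|(1-x)+|1-z|x\big)=\sum_\pm|1-\zeta e^{\pm i\varphi}|^2 .
\]
These two identities give
\begin{equation}\label{eq:ward}
\int\frac{|z|(1-x)+|1-z|x}{|x-z|^2}\,d\nu(x)=\frac{4|\zeta|}{1-|\zeta|^2}\,\Re G(\zeta).
\end{equation}

Let $g_M$ and $G_M$ correspond to $\nu_M$. Put $P:=\Pi_1$ and $Q:=\rho\,\Pi_2\rho^*$. Removing an atom $1-p$ at $0$ from the eigenvalue distribution of $PQP$ leaves a random positive measure of mass $p$. Let $G_\rho$ correspond to this measure.

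\begin{lemma}\label{lem:expected}
Assume \eqref{eq:order} and either (A) or (B). For all $|\zeta|<1$,
\[
|\E G_\rho(\zeta)-G_M(\zeta)|\le C\Big(\frac{\eps_0}{h^2}+\frac{\eps_0^2}{h^4}\Big).
\]
\end{lemma}

\begin{proof}
By the maximum principle we may assume that $|\zeta|\ge\frac12$.

\emph{Step 1: the limiting transform.}
Set $\sigma_1:=\sqrt{p(1-p)}$, $\sigma_2:=\sqrt{q(1-q)}$ and $\sigma:=\sigma_1\sigma_2$. Let $\mu$ be the solution of
\begin{equation}\label{eq:mu}
z=p(1-q)+q(1-p)+\mu+\sigma^2/\mu,\qquad|\mu|>\sigma .
\end{equation}
Note that $|\mu|\le3$. As a function of $\zeta$, $w:=\sigma/\mu$ maps the unit disc analytically into itself and vanishes at $0$. Hence $|w|\le1-h$ by the Schwarz lemma.

With $\alpha_0:=\mu+p(1-q)$ and $\alpha_1:=\mu-pq$, equation \eqref{eq:mu} factors as
\begin{equation}\label{eq:factor}
\mu z=\alpha_0\Big(\mu+\frac{\sigma^2}{p(1-q)}\Big),\qquad
\mu(z-1)=\alpha_1\Big(\mu-\frac{\sigma^2}{pq}\Big).
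\end{equation}
The square root in \eqref{eq:mM} is $\mu-\sigma^2/\mu$. Using \eqref{eq:factor} to eliminate $\alpha_0\alpha_1$, we find
\begin{equation}\label{eq:gM}
-\frac{p\mu}{\alpha_0\alpha_1}
=\frac{(2p-1)z+q-p+\mu-\sigma^2/\mu}{2z(1-z)}
=m_M(z)+\frac{1-p}{z}=g_M(z).
\end{equation}
For real $u$ with $|u|\le\sigma$ we have
\[
\sigma^2|\mu+u|^2-|u\mu+\sigma^2|^2=(\sigma^2-u^2)(|\mu|^2-\sigma^2)\ge0 .
\]
By \eqref{eq:order} this applies to $u=p(1-q)$ and to $u=-pq$. Then \eqref{eq:factor} gives
\begin{equation}\label{eq:alpha}
|z|\le\tau^{-2}|\alpha_0|^2,\qquad|1-z|\le\tau^{-2}|\alpha_1|^2 .
\end{equation}
In particular $\omega\le C|\alpha_0\alpha_1|$, and so $|G_M|=\omega|g_M|\le C$.

\emph{Step 2: an equation for the resolvent.}
Regard $P$ and $Q$ as projections on $\cH$, and set $A:=P-p$ and $B:=Q-q$. Let $\psi_0\in\cH_0$ be the constant function $\Pi_1$, and put
\[
\psi:=(PQP-z)^{-1}\psi_0,\qquad g:=\langle\psi_0,\psi\rangle .
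\]
The spectral measure $\nu$ of $PQP$ at $\psi_0$ has mass $p$ and Stieltjes transform $g$. Its associated function \eqref{eq:G} is $\E G_\rho$. We have $P\psi=\psi$ and $PQ\psi=z\psi+\psi_0$. Define
\[
v:=\alpha_0\psi-pQ\psi=\alpha_0(I-Q)\psi+\alpha_1Q\psi .
\]
Then
\[
Bv=\mu B\psi-pq(1-q)\psi,\qquad AB\psi=(z-q(1-p))\psi-pQ\psi+\psi_0 .
\]
Together with \eqref{eq:mu} and \eqref{eq:gM}, these relations give
\begin{equation}\label{eq:v}
(AB-\mu)v=\mu\psi_0,\qquad
\langle\psi_0,Bv\rangle=\alpha_0\alpha_1g+p\mu=\alpha_0\alpha_1(g-g_M).
\end{equation}
We also have
\[
\|v\|^2=\int\frac{|\alpha_0|^2(1-x)+|\alpha_1|^2x}{|x-z|^2}\,d\nu(x),
\]
so \eqref{eq:alpha} and \eqref{eq:ward} imply
\begin{equation}\label{eq:vnorm}
\frac{\omega^2}{|\alpha_0\alpha_1|^2}\,\|v\|^2\le\frac Ch\,\Re\,\E G_\rho .
\end{equation}

\emph{Step 3: an approximate shift.}
For bounded operators on $\cH$, write $X\approx Y$ if the restriction of $X-Y$ to $\cH_j$ has norm at most $C(j+1)\eps_0$ for all $j$. This relation is preserved under left multiplication by an operator of norm at most $C$. It is also preserved under right multiplication by a contraction that maps each $\cH_j$ into $\cH_{j+2}$. With $L:=\rho K'\rho^*$, Lemma~\ref{lem:compression} gives
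\[
KAK\approx0,\qquad LBL\approx0,\qquad K+L\approx I .
\]

Let $AK=S_1|AK|$ be the polar decomposition. Since $A$ is invertible, $S_1$ is a partial isometry with initial projection $K$. It preserves each $\cH_j$, because the self-adjoint operators $A$ and $K$ do. From $A^2=\sigma_1^2+(1-2p)A$ we obtain
\[
|AK|-\sigma_1K=(1-2p)\big(|AK|+\sigma_1\big)^{-1}KAK\approx0,
\]
and hence $AK\approx\sigma_1S_1$. Apply the same construction to $(\Pi_2-q)K'$ and conjugate by $\rho$. This gives a contraction $S_2$ that maps $\cH_j$ into $\cH_{j+2}$ and satisfies $BL\approx\sigma_2S_2$. It follows that
\[
(I-L)S_1\approx KS_1\approx0,\qquad(I-K)S_2\approx LS_2\approx0 .
\]
Set $T:=S_1S_2$. Then
\begin{equation}\label{eq:shift}
ABL\approx\sigma_2AKS_2\approx\sigma T,\qquad(I-L)T\approx0,\qquad(I-K)BL\approx0 .
\end{equation}
Since $A\psi_0$ is constant, $KA\psi_0=0$. Thus $\psi_0$ is orthogonal to the range of $S_1$, and hence to the range of $T$.

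\emph{Step 4: a test vector.}
Define
\[
y:=\sum_{j\ge0}(\bar wT)^j\psi_0,\qquad y_M:=\sum_{0\le j<M}(\bar wT)^j\psi_0 .
\]
The sum $y_{M+1}=\psi_0+\bar wTy_M$ is orthogonal, so $\|y_M\|^2\le M$ by induction. Take $M=\lceil1/h\rceil$ and write $y=\sum_{i\ge0}(\bar wT)^{iM}y_M$. The $i$th term lies in $\cH_{2(i+1)M}$ and has norm at most $e^{-i}\sqrt M$. Consequently
\[
\|Xy\|\le C\eps_0h^{-3/2}\qquad\text{whenever }X\approx0 .
\]
Since $(I-L)y=(I-K-L)\psi_0+\bar w(I-L)Ty$, the same bound holds for $\|(I-L)y\|$. Splitting $By=BLy+B(I-L)y$ and using \eqref{eq:shift}, we get
\begin{equation}\label{eq:test}
\|(AB-\sigma T)y\|+\|(I-K)By\|\le C\eps_0h^{-3/2}.
\end{equation}

\emph{Step 5: conclusion.}
We have $\bar\mu\psi_0=(\bar\mu-AB)y+(AB-\sigma T)y$. Pairing with $Bv$ and using the first identity in \eqref{eq:v} gives
\begin{align*}
\mu\langle\psi_0,Bv\rangle
&=\langle By,(\mu-AB)v\rangle+\langle(AB-\sigma T)y,Bv\rangle\\
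&=-\mu\langle(I-K)By,\psi_0\rangle+\langle(AB-\sigma T)y,Bv\rangle,
\end{align*}
where we also used $K\psi_0=0$. By \eqref{eq:test}, $|\langle\psi_0,Bv\rangle|\le C\eps_0h^{-3/2}(1+\|v\|)$.

Let $\Delta:=|\E G_\rho-G_M|=\omega|g-g_M|$. We combine the last bound with the second identity in \eqref{eq:v}, with \eqref{eq:vnorm}, and with the bounds $\omega\le C|\alpha_0\alpha_1|$ and $|G_M|\le C$. The result is
\[
\Delta\le\frac{C\eps_0}{h^2}\big(1+\sqrt\Delta\big).
\]
Solving this quadratic inequality proves the lemma.
\end{proof}

\section{Concentration Argument and Proofs of the Theorems}\label{sec:proofs}

Three tasks remain. We must control the fluctuations, discard the wide Young diagrams in $U^{\otimes k}$, and return from the disc to the real line. Write $G_{\cU}$ for $G_\rho$ when $\rho=\cU$.

\begin{lemma}\label{lem:concentration}
Let $1\le k\le n^2$ and $t\ge1$. For arbitrary projections, with probability at least $1-e^{-t^2}$,
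\[
\sup_{|\zeta|<1}h^2\,|G_{\cU}(\zeta)-\E G_{\cU}(\zeta)|
\le C\frac{\sqrt k}{n}\Big(t+\log\frac{n^2}{k}\Big).
\]
\end{lemma}

\begin{proof}
We use the following inequality \cite[Corollary~17]{MM13}. If $f:\Ub(n)\to\mathbb R$ is $\kappa$-Lipschitz for the Hilbert--Schmidt norm, then for $u>0$
\begin{equation}\label{eq:MM}
\mathbb P(f\ge\E f+u)\le\exp(-cnu^2/\kappa^2),
\end{equation}
where $c>0$ is an absolute constant.

Write $\|Y\|_2:=(\tr Y^*Y)^{1/2}$. Given $U$ and $U'$, choose a skew-Hermitian $X$ with $U'=e^XU$ and $\|X\|_{HS}\le2\|U-U'\|_{HS}$. Along the path $e^{sX}U$, the derivative of $Q=\cU\Pi_2\cU^*$ is $[\sum_{i=1}^kX_i,Q]$, where $X_i$ is the traceless part of $X$ acting on the $i$th factor. The $X_i$ are mutually orthogonal, so $\|\sum X_i\|_2^2\le k\|X\|_{HS}^2/n$. Therefore
\[
\|Q(U)-Q(U')\|_2\le C\sqrt{k/n}\,\|U-U'\|_{HS}.
\]

Consider the unitary matrix $R:=(2P-I)(2Q-I)$. The matrix $(R+R^*)/2$ commutes with $P$ and equals $2PQP-I$ on the range of $P$. Hence the coefficients of $G_{\cU}$ in \eqref{eq:G} are $c_j=\Re\tr(PR^j)$. It follows that $c_j$ is $Cj\sqrt{k/n}$-Lipschitz, and \eqref{eq:MM} gives $\E|c_j-\E c_j|\le\min(2,Cj\sqrt k/n)$. Set
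\[
\Xi:=\sup_{0<r<1}(1-r)^2\sum_{j\ge1}r^j|c_j-\E c_j| .
\]
The supremum in the lemma is at most $2\Xi$. Since $(1-r)^2r^j\le4/j^2$,
\[
\E\,\Xi\le\sum_{j\ge1}\frac4{j^2}\min\Big(2,\frac{Cj\sqrt k}{n}\Big)
\le C\frac{\sqrt k}{n}\Big(1+\log\frac{n^2}{k}\Big).
\]
Since $(1-r)^2\sum jr^j\le1$, the function $\Xi$ is $C\sqrt{k/n}$-Lipschitz. Now apply \eqref{eq:MM} to $\Xi$.
\end{proof}

The next lemma is the usual first moment bound for monotone subsequences.

\begin{lemma}\label{lem:width}
Let $r\ge0$ and $\ell\ge1$ be integers with $7\sqrt r\le\ell\le n$. The constituents of $U^{\otimes r}$ whose diagrams have at least $\ell$ rows or at least $\ell$ columns have total dimension at most $2e^{-\ell}n^r$.
\end{lemma}

\begin{proof}
By Schur--Weyl duality and the Robinson--Schensted--Knuth correspondence \cite{Ful97}, the relative dimension of the isotypic component of $\lambda$ is the probability that a uniformly random word in $\{1,\dots,n\}^r$ has shape $\lambda$. The numbers of columns and rows of this shape are the lengths of the longest weakly increasing and the longest strictly decreasing subsequence. Each is at least $\ell$ with probability at most
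\[
\binom r\ell\binom{n+\ell-1}{\ell}n^{-\ell}\le\frac{(2r)^\ell}{(\ell!)^2}
\le\Big(\frac{2e^2r}{\ell^2}\Big)^\ell\le e^{-\ell}.\qedhere
\]
\end{proof}

The last lemma is a version for the circle of the standard smoothing inequality; compare \cite[Appendix~B]{BS10}.

\begin{lemma}\label{lem:smoothing}
Assume \eqref{eq:order} and let $0<\eps<1$. If
\begin{equation}\label{eq:disc}
|G_{\cU}(\zeta)-G_M(\zeta)|\le C\eps/h^2\qquad\text{whenever }h\ge\sqrt\eps/3,
\end{equation}
then \eqref{eq:main1} and \eqref{eq:main2} hold with $\delta=0$.
\end{lemma}

\begin{proof}
Let $z=E+i\eta$ be as in \eqref{eq:main1}, and write $\zeta=re^{i\vartheta}$. Then
\[
4\eta=(r^{-1}-r)|\sin\vartheta|,\qquad4\omega\ge(r^{-1}+r)|\sin\vartheta|,
\]
so $h\ge\eta/(2\omega)$. Since $\omega\le\sqrt2$, the bound \eqref{eq:disc} applies, and
\[
|m(z)-m_M(z)|=\omega^{-1}|G_{\cU}-G_M|\le C\eps\omega/\eta^2 .
\]
This proves \eqref{eq:main1}.

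Next, lift $dF-dF_M$ to an even signed measure on the circle through $x=(1+\cos\varphi)/2$. This measure has total mass zero. Let $\Psi$ be its right continuous periodic primitive with mean zero, and let $\Delta:=\sup|\Psi|$. The left side of \eqref{eq:main2} is at most $4\Delta$. Since $\Psi$ is odd outside a countable set, $\Delta=\sup\Psi$. The inequality $f_M(x)\le(2\pi)^{-1}(x(1-x))^{-1/2}$ shows that the lift of $\nu_M$ has density at most $1$. Hence
\begin{equation}\label{eq:oneside}
\Psi(\varphi+u)\ge\Psi(\varphi)-u\qquad\text{for }u\ge0 .
\end{equation}

By \eqref{eq:G}, the Poisson integral of $\Psi$ at $\zeta$ is
\[
\frac1{2\pi}\,\Im\int_0^\zeta\big(G_{\cU}(s)-G_M(s)\big)\frac{ds}{s}.
\]
The integrand is analytic, and by the maximum principle it is $O(\eps)$ for $|s|\le\frac12$. Take $h=\sqrt\eps$. Integrating \eqref{eq:disc} along a radius shows that the Poisson integral is at most $C\eps/h$ on the circle $|\zeta|=1-h$.

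On that circle the Poisson kernel gives mass at least $\frac34$ to $[-C_0h,C_0h]$, for an absolute constant $C_0$. Choose $\varphi_0$ with $\Psi(\varphi_0)\ge\Delta-h$, and evaluate the Poisson integral at the angle $\varphi_0+C_0h$. By \eqref{eq:oneside}, its value is at least $\frac34\Delta-\frac14\Delta-(2C_0+1)h$. Therefore $\Delta\le C(h+\eps/h)\le C\sqrt\eps$.
\end{proof}

We will also use the rank inequality \cite[Theorem~A.44]{BS10}: for $N\times N$ matrices $X$ and $Y$, the empirical distribution functions of $XX^*$ and $YY^*$ differ by at most $\operatorname{rank}(X-Y)/N$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\eps\le\tau/9$, since otherwise both bounds hold trivially for large $C$. Note that $1/n\le\eps$.

We first reduce to balanced projections. Replace each block $P_\xi$ of $\Pi_1$ by a projection that contains it or is contained in it, and whose rank is one fixed integer nearest to $pn$. Do the same for $\Pi_2$ with $qn$. This changes $\Pi_1\cU\Pi_2$ by a matrix of rank at most $(\delta+1/n)N$, and so changes $F$ by at most $\delta+1/n$. It changes $p$ and $q$ by at most $1/(2n)$ each, so they remain in $[\tau/2,1-\tau/2]$. It changes $F_M$ by at most $1/n$, as one sees by applying the rank inequality to \eqref{eq:jacobi} and letting the dimension tend to infinity. Changing a distribution function by at most $\Delta$ changes its Stieltjes transform by at most $4\Delta/\eta$. All these errors are allowed by \eqref{eq:main1} and \eqref{eq:main2}, so we may assume that $\delta=0$.

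Next we arrange \eqref{eq:order}. Suppose both projections are replaced by their complements. By Jordan's decomposition of a pair of projections into blocks of size at most two, the eigenvalues of $H$ in $(0,1)$ do not change, and the multiplicity of $1$ increases by $(1-p-q)N$. The MANOVA law changes in the same way, so $F-F_M$ is unchanged. It is also unchanged if we exchange the two projections and replace $U$ by $U^*$. Both operations preserve the hypotheses, and together they yield \eqref{eq:order}.

Now let $\ell:=\lceil7\sqrt k+\log n\rceil$. Since $\log n\le\sqrt k\,(1+\log(n^2/k))$, we have $\ell/n\le9\eps\le1$. Obtain $\pi$ from $U^{\otimes(k-1)}\otimes I_d$ by letting the group act trivially on each constituent whose diagram has at least $\ell$ rows or at least $\ell$ columns. Then $\pi$ has width at most $\ell-1$, and we are in setting (A) with $\eps_0\le9\eps$.

By Lemma~\ref{lem:width}, $\cU-\rho(U)$ has rank at most $2N/n$. The function $\cos(j\varphi)$ has total variation $2j$ as $x$ runs over $[0,1]$. By the rank inequality, the coefficients $c_j$ of $G_{\cU}$ and $G_\rho$ therefore differ by at most $4j/n$. Hence
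\[
|\E G_{\cU}-\E G_\rho|\le\frac{8}{nh^2}.
\]
Combining this with Lemmas~\ref{lem:expected} and~\ref{lem:concentration}, we obtain \eqref{eq:disc} with probability at least $1-e^{-t^2}$. Lemma~\ref{lem:smoothing} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may assume that $\eps<1$. The two operations used above to arrange \eqref{eq:order} preserve $\delta_\infty$ and at most double $\Gamma$. We are then in setting (B), with $\rho=\cU$ and $\eps_0\le2\eps$. Lemmas~\ref{lem:expected} and~\ref{lem:concentration} give \eqref{eq:disc} with probability at least $1-e^{-t^2}$, and Lemma~\ref{lem:smoothing} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We choose the basis vectors $\xi$ close to rotated highest weight vectors. Such vectors also underlie Keyl's measurement for quantum state estimation \cite{Key06}.

Let $r:=\min(k-1,\lfloor n^2/196\rfloor)\ge1$. We construct $\Pi$ on the first $r+1$ factors. Tensoring with the identity on the remaining factors keeps it balanced and controlled and does not change $F$. So we may assume that $k=r+1$. Let $\pi(U):=U^{\otimes r}$ and $D=n^r$. Let $Z_0$ be the diagonal matrix whose first $n/2$ entries are $1$ and whose other entries are $-1$. Then $\|d\pi(gZ_0g^*)\|\le r$ for all $g\in\Ub(n)$.

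Decompose $\C^D$ orthogonally into irreducible subspaces. Consider one of them, $W$, whose diagram has at most $n/2$ rows. Its unit highest weight vector $v$ satisfies $d\pi(Z_0)v=rv$. We choose orthonormal vectors $\xi_i\in W$ for $1\le i\le\lceil\frac14\dim W\rceil$, one at a time.

By Schur's lemma, the squared norm of the projection of $\pi(g)v$ onto the span of $\xi_1,\dots,\xi_{i-1}$ has Haar average $(i-1)/\dim W\le\frac14$. Pick $g$ for which it is at most $\frac14$. Let $\xi_i$ be the normalized component of $\pi(g)v$ orthogonal to that span, and set $Z_{\xi_i}:=gZ_0g^*$. Then $|\langle\xi_i,\pi(g)v\rangle|^2\ge\frac34$, and $\pi(g)v$ is an eigenvector of $d\pi(Z_{\xi_i})$ with eigenvalue $r$. Therefore
\[
\langle\xi_i,d\pi(Z_{\xi_i})\xi_i\rangle\ge\tfrac34r-\tfrac14r=\tfrac r2 .
\]

By Lemma~\ref{lem:width} with $\ell=n/2$, the subspaces $W$ of this kind have total dimension at least $D/2$. We have thus chosen at least $D/8$ vectors. Complete them to an orthonormal basis of $\C^D$. For each new vector $\xi$, choose $Z_\xi=\pm Z_0$ so that $\langle\xi,d\pi(Z_\xi)\xi\rangle\ge0$. Set
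\[
Z:=\sum_\xi Z_\xi\otimes\xi\xi^*,\qquad\Pi:=\frac{I+Z}{2}.
\]
This projection is controlled and balanced, and it has rank $N/2$.

The operator $J_\pi$ is the sum of the $r$ transpositions of the first factor with another factor. It commutes with $\cU$, and
\[
\tr J_\pi^2=r+\frac{r(r-1)}{n^2}\le2r,\qquad
\tr(ZJ_\pi)=\frac1{nD}\sum_\xi\langle\xi,d\pi(Z_\xi)\xi\rangle\ge\frac{r}{16n}.
\]
The matrix $\E\,\cU Z\cU^*$ is the orthogonal projection of $Z$ onto the commutant of the representation $\cU$, which contains $J_\pi$. Hence
\[
\E\tr H-\frac14=\frac14\,\E\tr(Z\cU Z\cU^*)=\frac14\|\E\,\cU Z\cU^*\|_2^2
\ge\frac{(\tr ZJ_\pi)^2}{4\tr J_\pi^2}\ge\frac{r}{2048\,n^2}.
\]
The first moment of $F_M$ is $\frac14$, so $\tr H-\frac14=\int_0^1(F_M-F)\,dx\le\sup_x|F(x)-F_M(x)|$. Since $r\ge\min(k/2,\,n^2/392)$, the theorem follows.
\end{proof}

\end{document}
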